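# Chaos in the Affine Scaling Algorithm Immediately above Step-Size 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the long-step affine scaling algorithm with a fixed step-size $\lambda>2/3$ on a homogeneous linear program with a unique optimal solution. Tsuchiya and Monteiro showed that the direction of approach to the solution has at least two accumulation points, unless it lands exactly on the analytic center. We show that the number can be far larger, on a fixed problem, however close $\lambda$ is to $2/3$. On one three-dimensional problem it is at least of order $(\lambda-2/3)^{-2}$. On one nine-dimensional problem, for every $\lambda$ in an interval $(2/3,\lambda_0)$ and almost every starting point in a fixed open set, the accumulation set is uncountable and has topological entropy of order $(\lambda-2/3)^2$. No problem of this class has entropy of larger order. Both counts also hold for the dual estimates.

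## 1 Introduction

The long-step version of Dikin's affine scaling algorithm [3] moves a fraction $\lambda$ of the way to the boundary at each iteration. Tsuchiya and Muramatsu [11] proved, without nondegeneracy assumptions, that its iterates and dual estimates converge to optimal solutions when $\lambda\le2/3$. Hall and Vanderbei [5] gave a problem on which the dual estimates can fail to converge for every $\lambda>2/3$. Mascarenhas [7] gave one on which the primal limit can be nonoptimal for $\lambda=0.999$.

Tsuchiya and Monteiro [10] found the mechanism behind the threshold. On a homogeneous problem with a unique solution, the direction of approach $v^k=x^k/c^Tx^k$ follows Newton's method for an analytic center $v^*$, with step length close to $\lambda/(1-\lambda)$ near $v^*$. This length is one at $\lambda=1/2$, which is the basis of their superlinearly convergent algorithm. It exceeds two when $\lambda>2/3$. They deduced that $\{v^k\}$ then has at least two accumulation points unless some $v^k$ equals $v^*$ [10, Theorem 3.9].

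Two is the number that an ordinary period-doubling bifurcation would give. Castillo and Barnes [2] found chaotic behavior for certain step-sizes above $2/3$, and Bruin et al. [1] described a period-doubling route to chaos for the primal-dual method. One might therefore expect every problem to have an interval of step-sizes above $2/3$ in which the iterates end up alternating between two directions.

We show that there need be no such interval. Each of the following statements concerns a fixed homogeneous problem with a unique solution, and holds for all $\lambda>2/3$ close enough to $2/3$.

- On one problem of dimension three, every sequence that does not land on $v^*$ has at least a constant times $(\lambda-2/3)^{-2}$ accumulation points. So do its dual estimates (Theorem 4.2).
- On one problem of dimension nine, for almost every starting point in an open set independent of $\lambda$, both accumulation sets are uncountable. The topological entropy on the first is at least a constant times $(\lambda-2/3)^2$ (Theorem 4.5).
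- On every problem and from every starting point, this entropy is $O((\lambda-2/3)^2)$ (Theorem 3.5).

Thus a single problem can pass directly from convergence to chaos, and the exponent two is sharp. We know of no earlier example with more than two accumulation points on a fixed problem for step-sizes arbitrarily close to $2/3$.

The cause is the ratio test. Just above $2/3$, the iterates alternate between the ends of a short axis through $v^*$, and the axis turns slowly. Its velocity is a combination of two gradient fields, with a coefficient determined by the two constraints that block the steps. By choosing the constraints we can make this coefficient an essentially arbitrary feedback law. The algorithm can then approximate any smooth autonomous scalar differential equation on a compact set (Theorem 4.3). Realizing prescribed dynamics near a degenerate equilibrium through a scalar feedback is an idea known from parabolic equations; see Fiedler and Poláčik [4].

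Section 2 describes the algorithm. Section 3 gives a normal form and the bounds valid for every problem, and Section 4 constructs the examples. Section 5 contains the proofs of the technical lemmas, and Section 6 lists some open questions.

We write $e$ for the all-ones vector, $\chi[w]$ for the largest component of $w$, and $X$, $V$ for $diag(x)$, $diag(v)$. The norm $|\cdot|$ is Euclidean unless stated otherwise. The *Lipschitz norm* of a function is its supremum norm plus its Lipschitz constant. The letter $M$ denotes positive constants that do not depend on $\lambda$.

## 2 Affine Scaling Algorithm

By a *problem* we mean a linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=0,\ x\ge0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$, that satisfies the following.

**Assumption 1:** $A$ has rank $m$, and $D\equiv n-m-1\ge1$.

**Assumption 2:** There is a feasible $x>0$.

**Assumption 3:** $c^Tx>0$ for every feasible $x\ne0$.

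The *dimension* of the problem is that of its feasible cone, namely $D+1$. At a feasible $x>0$, the *dual estimate* and the next iterate are

$$s(x)=c-A^T(AX^2A^T)^{-1}AX^2c,\qquad x^+=x-\lambda\frac{X^2s(x)}{\chi[Xs(x)]}. \tag{2}$$

Both $s(x)$ and $v^+=x^+/c^Tx^+$ depend only on $v=x/c^Tx$. Let $v^*$ be the analytic center of the polytope $\{v\ge0\mid Av=0,\ c^Tv=1\}$. A sequence is *regular* if $v^k\ne v^*$ for all $k$. We write $s^k=s(x^k)$, denote the set of accumulation points of $\{v^k\}$ by $\Omega$, and denote the topological entropy of $v\mapsto v^+$ on $\Omega$ by $\mathrm{ent}(\Omega)$.

The algorithm is invariant under positive scaling of the variables, so we may assume $v^*=e$. Then $c^Tx=e^Tx/n$ on $\ker A$. After a choice of basis in $\ker A\cap e^\perp$,

$$v_i=1+\alpha_i^Tp,\qquad p\in\mathbb R^D, \tag{3}$$

where $\alpha_1,\dots,\alpha_n$ span $\mathbb R^D$ and sum to zero. Conversely, any such vectors define a problem with $v^*=e$: take $c=e/n$ and $\ker A=\{(x_0+\alpha_i^Ty)_i\mid x_0\in\mathbb R,\ y\in\mathbb R^D\}$. If the $\alpha_i$ are rational, $A$ can be chosen rational.

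Define the Newton vector $N(p)\in\mathbb R^D$ and its scaled form $w(p)\in\mathbb R^n$ by

$$\sum_i\frac{1+w_i}{v_i}\,\alpha_i=0,\qquad w_i=\frac{\alpha_i^TN}{v_i}. \tag{4}$$

Since $\sum v_iw_i=0$, we have $\chi[w]\ge0$. The next lemma is the homogeneous case of [10, Theorems 3.3 and 3.4]. We include the short proof to fix the normalization.

**Lemma 2.1** *We have*

$$p^+=p-tN(p),\qquad t=\frac{\lambda}{1-\lambda+\chi[w]},\qquad s_i=\frac{1+w_i}{v_i\,|e+w|^2}. \tag{5}$$

*Proof.* The vector $g=V(e+w)$ lies in $\ker A$ and has $c^Tg=1$. By (4), $V^{-2}g$ is orthogonal to $\ker A\cap c^\perp$. It is therefore a multiple of $c$ modulo $Range(A^T)$, and taking the inner product with $g$ shows that the multiplier is $|e+w|^2$. Since $s$ is the only element of $c+Range(A^T)$ with $V^2s\in\ker A$, the formula for $s$ follows. The iterate after $v$ is $v-\lambda g/(1+\chi[w])$. Dividing it by its objective value gives the formula for $p^+$. ∎

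## 3 Analysis of the Direction of Approach near Step-Size 2/3

### 3.1 Preliminary Results

Throughout this section the problem is fixed, and constants may depend on it. The three lemmas of this subsection are proved in Section 5. We put

$$\varepsilon\equiv(3\lambda-2)/2>0$$

and

$$h(p)\equiv\max_i\alpha_i^Tp,\qquad \rho(p)\equiv\frac{h(p)+h(-p)}2,\qquad \mu(p)\equiv\frac{h(p)-h(-p)}2. \tag{6}$$

The function $\rho$ is a norm. With $\Gamma=\sum_i\alpha_i\alpha_i^T$, let

$$Q_j(p)\equiv\Gamma^{-1}\sum_i(\alpha_i^Tp)^j\alpha_i\qquad(j=2,3). \tag{7}$$

**Lemma 3.1** *For every $r>0$ there is $\varepsilon_0>0$ such that, if $\varepsilon<\varepsilon_0$, every sequence has an iterate with $|p^k|<r$.*

**Lemma 3.2** *For small $\varepsilon$ and $r$, the map $p\mapsto p^++p$ has Lipschitz constant $O(\varepsilon+r)$ on the ball $|p|\le r$. On this ball, two iterations give*

$$p^{++}=\bigl(1+12(\varepsilon-\rho(p))+O(\varepsilon^2+|p|^2)\bigr)\,p+O\bigl(|p|^2(\varepsilon+|p|)\bigr), \tag{8}$$

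*where the factor multiplying $p$ is a scalar.*

Formula (8) suggests the variable $q=p/\varepsilon$. Let $S$ denote one iteration in this variable, and define

$$f_i(q)\equiv\frac{w_i(\varepsilon q)}\varepsilon,\quad f\equiv\max_if_i,\quad \rho_\varepsilon\equiv\frac{f+f\circ S}2,\quad \mu_\varepsilon\equiv\frac{f-f\circ S}2. \tag{9}$$

**Lemma 3.3** *On any bounded set, with all error terms measured in the Lipschitz norm, we have $f_i(q)=\alpha_i^Tq+O(\varepsilon)$, $S(q)=-q+O(\varepsilon)$ and*

$$S^2(q)=\bigl(1+12\varepsilon(1-\rho_\varepsilon(q))+O(\varepsilon^2)\bigr)\bigl(q+\varepsilon^2Z_\varepsilon(q)+O(\varepsilon^3)\bigr), \tag{10}$$

*where the first factor is a scalar and*

$$Z_\varepsilon\equiv\bigl(12(\rho_\varepsilon-1)+24\mu_\varepsilon\bigr)Q_2-8Q_3. \tag{11}$$

In particular, $\rho_\varepsilon$ and $\mu_\varepsilon$ have bounded Lipschitz norms, and they differ from $\rho$ and $\mu$ by $O(\varepsilon)$ in the supremum norm. These differences need not be small in the Lipschitz norm, because the kinks of $f$ move with $\varepsilon$.

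### 3.2 Bounds Valid for Every Problem

**Theorem 3.4** *(I) For all small $\varepsilon$, every regular sequence satisfies $|\rho(q^k)-1|\le M\varepsilon$ for all large $k$.*

*(II) Fix $\delta_0\in(0,1)$. If $\varepsilon$ and $|p^0|>0$ are small, then $|p^k|\le M(|p^0|+\varepsilon)$ for all $k$. Moreover, there is an even $k$ with*

$$|\rho(q^k)-1|\le\delta_0,\qquad \left|\frac{p^k}{|p^k|}-\frac{p^0}{|p^0|}\right|\le M(|p^0|+\varepsilon).$$

*Proof.* Write $\varrho=\rho(p)$ and $\varrho'=\rho(p^{++})$. By (8),

$$\varrho'=\varrho\bigl(1+12(\varepsilon-\varrho)+O(\varepsilon^2+\varrho^2)\bigr). \tag{12}$$

Since $\varrho^2\le2\varepsilon^2+2(\varrho-\varepsilon)^2$, there are constants $M_0$ and a small $r_0>0$ such that, when $|\varrho-\varepsilon|\le r_0$ and $\varepsilon$ is small,

$$|\varrho'-\varepsilon|-M_0\varepsilon^2\le(1-11\varrho)\bigl(|\varrho-\varepsilon|-M_0\varepsilon^2\bigr). \tag{13}$$

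The condition $|\varrho-\varepsilon|\le r_0$ is thus preserved by double steps. By Lemmas 3.1 and 3.2 it holds at two consecutive iterates, and hence at all later ones.

By (12), $\varrho'>\varrho$ when $0<\varrho<\varepsilon/2$. So for a regular sequence $\varrho$ does not tend to zero along either the even or the odd indices. The product of the factors $1-11\varrho$ in (13) therefore tends to zero, which proves (I).

In (II), the bound on $|p^k|$ follows from (13) and Lemma 3.2. The same lemma shows that the iteration is injective near its fixed point $0$, so the sequence is regular. Let $k$ be the first even index with $|\varrho-\varepsilon|\le\delta_0\varepsilon$. At earlier even indices, (13) gives $|\varrho'-\varepsilon|\le(1-10\varrho)|\varrho-\varepsilon|$ for small $\varepsilon$. Summing over these indices,

$$\sum\varrho\,|\varrho-\varepsilon|\le|\rho(p^0)-\varepsilon|/10.$$

By (8), each of these double steps changes $p/|p|$ by $O(\varrho(\varepsilon+\varrho))=O(\varrho|\varrho-\varepsilon|/\delta_0)$. This proves (II). ∎

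By (I), $\Omega$ is a compact invariant set of positive vectors when $\varepsilon$ is small. The next theorem limits its complexity.

**Theorem 3.5** *For all small $\varepsilon$ and every starting point, $\mathrm{ent}(\Omega)\le M\varepsilon^2$. If $D=1$, every regular sequence has exactly two accumulation points.*

*Proof.* We may assume that the sequence is regular, since otherwise $\Omega=\{v^*\}$. Use the coordinates $r=|q|$, $\xi=q/|q|$ on the shell $|\rho(q)-1|\le1/4$, and let primes denote images under $S^2$. By (10), in the Lipschitz norm,

$$r'=r+12\varepsilon r(1-\rho_\varepsilon)+O(\varepsilon^2),\qquad \xi'=\xi+O(\varepsilon^2).$$

Each of the functions $f_i$ and $f_i\circ S$ is linear up to $O(\varepsilon)$ in the Lipschitz norm. Almost everywhere on a ray, the derivative of a finite maximum is the derivative of an active function. Hence $r\,\partial\rho_\varepsilon/\partial r=\rho+O(\varepsilon)$, and

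$$0<\partial r'/\partial r=1+12\varepsilon(1-2\rho)+O(\varepsilon^2)\le1-5\varepsilon. \tag{14}$$

If $D=1$, the even iterates eventually stay in one of the two intervals that form the shell, and the odd iterates in the other. By (14) both subsequences converge.

In general, the differences between two sufficiently close points of $\Omega$ satisfy

$$|\Delta r'|\le(1-5\varepsilon)|\Delta r|+M_1\varepsilon|\Delta\xi|,\qquad |\Delta\xi'|\le|\Delta\xi|+M_1\varepsilon^2(|\Delta r|+|\Delta\xi|).$$

Give $\Omega$ the metric $\max(|\Delta r|,M_1|\Delta\xi|)$, truncated at a small value. Then $S^2$ has Lipschitz constant $1+O(\varepsilon^2)$. A map with Lipschitz constant $L\ge1$ on a compact space of box dimension at most $D$ has entropy at most $D\log L$ [6, Section 3.2]. This gives the bound. ∎

## 4 Problems with Many Accumulation Points

By Theorem 3.4 and (10), the ray through $q^{2k}$ eventually follows the field $3\mu Q_2-Q_3$ with time step $8\varepsilon^2$. The next lemma, proved in Section 5, lets us choose the three ingredients of this field independently. It produces a sequence of problems. We write $o(1)$ for a term whose Lipschitz norm, on any fixed annulus $0<r_1\le|q|\le r_2$, becomes arbitrarily small if we go far enough along this sequence and then take $\varepsilon$ small enough.

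**Lemma 4.1** *Let $D\ge2$, and let $T$ and $U$ be homogeneous polynomials on $\mathbb R^D$ of degrees three and four. Let $\bar\mu$ be odd, positively homogeneous of degree one, and smooth away from $0$. There are constants $R,\kappa,\gamma>0$ and a sequence of problems with rational data for which*

$$\begin{aligned}\rho_\varepsilon&=R|q|+o(1),&\mu_\varepsilon&=\bar\mu+o(1),\\ Q_2&=\kappa\nabla T+o(1),&Q_3&=\kappa\nabla U+\gamma|q|^2q+o(1).\end{aligned} \tag{15}$$

*In each of these problems the map $v\mapsto s(v)$ is at most $2^D$-to-one.*

For these problems, up to a multiple of $q$,

$$Z_\varepsilon=8\kappa\Bigl[\bigl(3\bar\mu+\tfrac32(R|q|-1)\bigr)\nabla T-\nabla U\Bigr]+o(1). \tag{16}$$

By continuity, the accumulation set of $\{s^k\}$ is $s(\Omega)$. Lower bounds on the cardinality of $\Omega$ therefore carry over to the dual estimates, up to the factor $2^{-D}$.

**Theorem 4.2** *There are a problem of dimension three with rational data, and constants $M$ and $\lambda_0>2/3$, with the following property. For every $\lambda\in(2/3,\lambda_0)$ and every regular sequence, both $\{v^k\}$ and $\{s^k\}$ have at least $(\lambda-2/3)^{-2}/M$ accumulation points.*

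*Proof.* Apply Lemma 4.1 with $D=2$ and

$$T=q_1|q|^2,\qquad U=\tfrac32q_1q_2|q|^2,\qquad\bar\mu=q_2.$$

On the unit circle, with polar angle $\theta$,

$$3\bar\mu\frac{dT}{d\theta}-\frac{dU}{d\theta}=-3\sin^2\theta-\tfrac32\cos2\theta=-\tfrac32.$$

By Theorem 3.4(I) and (15), we may assume that $R|q^k|$ is as close to $1$ as we please for all large $k$. By (10) and (16), a double step then decreases $\theta$ by $12\kappa\varepsilon^2/R^2$, up to an arbitrarily small relative error.

Fix a problem for which this relative error is below $1/2$ for all small $\varepsilon$. The angles of the even iterates then enter every closed arc of length $18\kappa\varepsilon^2/R^2$ infinitely often. The circle contains at least a constant times $\varepsilon^{-2}$ disjoint arcs of this length, and each contributes a point of $\Omega$. ∎

We turn to general dynamics. The scalar equation $y^{(d)}=F(y,y',\dots,y^{(d-1)})$ corresponds to the vector field

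$$G(z)=(z_2,\dots,z_d,F(z)),\qquad z\in\mathbb R^d. \tag{17}$$

The next theorem says that the algorithm can carry out Euler's method for any such equation, to any prescribed accuracy.

**Theorem 4.3** *Let $F$ be smooth, $\mathcal B\subset\mathbb R^d$ a closed ball, and $\eta>0$. There are a problem with rational data and $D=d+1$, constants $\tau,\delta_0>0$, and smooth coordinates $(\zeta,z)\in\mathbb R\times\mathbb R^d$ on an open half-space of vectors $q$, all independent of $\varepsilon$, such that:*

*(a) $z$ is constant on rays, and $|\zeta|\le1$ whenever $|\rho(q)-1|\le\delta_0$;*

*(b) for all small $\varepsilon$, the map $S^2$ is given on $[-1,1]\times\mathcal B$ by*

$$\zeta'=(1-12\varepsilon)\zeta+\varepsilon E_1(\zeta,z),\qquad z'=z+\tau\varepsilon^2\bigl(G(z)+E_2(\zeta,z)\bigr), \tag{18}$$

*where $E_1$ and $E_2$ have Lipschitz norm at most $\eta$.*

*Proof.* Let $\Lambda=diag(1,\dots,d)$. The vectors $e,\Lambda e,\dots,\Lambda^{d-1}e$ are independent. Hence a linear change of coordinates brings $-\Lambda z+ue$, for scalar $u$, to the controller form $(z_2,\dots,z_d,l(z)+u)$ with $l$ linear [8]. It is therefore enough to treat

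$$G(z)=-\Lambda z+u(z)e,$$

where $u$ is an arbitrary smooth function. We may take $u$ to have compact support.

Write $q=(q_0,\tilde q)\in\mathbb R\times\mathbb R^d$. For $\delta>0$, apply Lemma 4.1 with

$$T=q_0^2\,e^T\tilde q,\qquad U=\tfrac12q_0^2\,\tilde q^T\Lambda\tilde q,\qquad \bar\mu=\frac{\delta q_0}3\,u\Bigl(\frac{\tilde q}{\delta q_0}\Bigr),$$

where $\bar\mu=0$ when $q_0=0$. For $\delta'\in(0,1)$, define coordinates on $q_0>0$ by

$$\zeta=\frac{R|q|-1}{\delta'},\qquad z=\frac{\tilde q}{\delta q_0}.$$

Then $Rq_0=(1+\delta'\zeta)/\sqrt{1+\delta^2|z|^2}$. From (10) and (15),

$$\zeta'=(1-12\varepsilon)\zeta+\varepsilon\bigl(-12\delta'\zeta^2+o(1)\bigr). \tag{19}$$

The differential of $z$ annihilates $q$, and it sends $\nabla T$ and $\nabla U$ to

$$\frac{q_0}\delta\bigl(e-2\delta^2(e^Tz)z\bigr)\quad\text{and}\quad q_0^2\bigl(\Lambda z-\delta^2(z^T\Lambda z)z\bigr).$$

The scalar factor in (10) does not affect $z$. So (16) gives

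$$\frac{z'-z}{\varepsilon^2}=8\kappa q_0^2\Bigl[\Bigl(u(z)+\frac{3\delta'\zeta}{2\delta q_0}\Bigr)\bigl(e-2\delta^2(e^Tz)z\bigr)-\Lambda z+\delta^2(z^T\Lambda z)z\Bigr]+o(1). \tag{20}$$

Put $\tau=8\kappa/R^2$. Then (19) and (20) have the form (18), with errors of Lipschitz norm $O(\delta^2+\delta'+R\delta'/\delta)+o(1)$. The constant in the first term depends only on $u$ and $\mathcal B$.

Choose $\delta$ small, which fixes $R$. Next choose $\delta'$ small, then a problem far along the sequence, and finally $\varepsilon$ small. This proves (b). Since $\rho(q)/(R|q|)$ tends uniformly to one along the sequence, (a) holds with $\delta_0=\delta'/2$. ∎

We also need an equation of the form (17) with a hyperbolic attractor. The following lemma is proved in Section 5.

**Lemma 4.4** *For $d=7$ there are a smooth $F$, a compact submanifold $\mathcal M$ invariant under the flow $\psi^t$ of (17), and an inner product on $\mathbb R^7$ such that:*

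*(a) $\mathrm{dist}(\psi^tz,\mathcal M)\le\exp(-t)\,\mathrm{dist}(z,\mathcal M)$ for $z$ near $\mathcal M$ and $t\ge0$;*

*(b) over $\mathcal M$ there is a continuous invariant splitting $\mathbb R^7=E^u(z)\oplus E'(z)$ with $\dim E^u=1$. Uniformly in $z\in\mathcal M$ and $t\ge0$, the derivative $d\psi^t$ expands $E^u$ exponentially and is bounded on $E'$.*

We can now prove the main theorem. "Almost every" refers to Lebesgue measure on $\ker A$.

**Theorem 4.5** *There are a problem of dimension nine with rational data, a nonempty relatively open set $\mathcal O$ of positive feasible points, and constants $M$ and $\lambda_0>2/3$ with the following property. For every $\lambda\in(2/3,\lambda_0)$ and almost every $x^0\in\mathcal O$,*

$$M^{-1}(\lambda-2/3)^2\le\mathrm{ent}(\Omega)\le M(\lambda-2/3)^2, \tag{21}$$

*and both $\{v^k\}$ and $\{s^k\}$ have uncountably many accumulation points.*

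*Proof.* The upper bound is Theorem 3.5. For the lower bound we find a trapping region in which $O(\varepsilon^{-2})$ iterations double small distances along a field of cones.

Take $F$ and $\mathcal M$ from Lemma 4.4. We use the inner product of that lemma on $\mathbb R^7$, and the norm $\max(|\zeta|,|z|)$ on $\mathbb R\times\mathbb R^7$. Let $\pi$ be the nearest-point projection onto $\mathcal M$.

**(I) Cones for the flow.** For $z\in\mathcal M$, decompose a vector $\Delta=(\Delta\zeta,\Delta z)$ as $\Delta^u+\Delta^c$, with $\Delta^u\in\{0\}\times E^u(z)$ and $\Delta^c\in\mathbb R\times E'(z)$. Let

$$\mathcal C(z)=\{\Delta\mid |\Delta^c|\le|\Delta^u|\}.$$

Fix a large time $L$ and put $\mathcal L_z\Delta=(0,d\psi^L(z)\Delta z)$. By Lemma 4.4(b), $\mathcal L_z$ multiplies lengths in $\mathcal C(z)$ by at least four, and the images satisfy $|\Delta^c|\le|\Delta^u|/2$ at $\psi^Lz$. By compactness there is $\beta>0$ such that, for $z,\hat z\in\mathcal M$ and $\Delta\in\mathcal C(z)$,

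$$|\hat z-\psi^Lz|\le\beta,\ \ |\hat\Delta-\mathcal L_z\Delta|\le\beta|\Delta|\ \Longrightarrow\ \hat\Delta\in\mathcal C(\hat z),\ \ |\hat\Delta|\ge2|\Delta|. \tag{22}$$

**(II) Cones for the algorithm.** Apply Theorem 4.3 with a ball $\mathcal B$ containing a neighborhood of $\mathcal M$, and with $\eta<1$ measured in the present norms. Put

$$\sigma=\tau\varepsilon^2,\quad j=\lceil L/\sigma\rceil,\quad H=S^{2j},\quad \mathcal K=\{(\zeta,z)\mid|\zeta|\le1,\ \mathrm{dist}(z,\mathcal M)\le r\},$$

with $r>0$ small. In this part, implied constants depend only on $F$, $\mathcal B$ and $L$.

By (18), $z'=\psi^\sigma z+O(\sigma(\eta+\sigma))$, and $|\zeta'|\le1$ when $|\zeta|\le1$. Lemma 4.4(a) then gives $S^2(\mathcal K)\subset\mathcal K$ whenever $\eta+\sigma$ is small compared with $r$.

Take $P=(\zeta,z)$ and $P+\Delta$ in $\mathcal K$. Let $z_i$ be the $z$-coordinate of $S^{2i}P$, and let $\Delta_i=S^{2i}(P+\Delta)-S^{2i}P$. The discrete Gronwall inequality gives

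$$|z_i-\psi^{i\sigma}(\pi z)|=O(r+\eta+\sigma)\qquad(i\le j). \tag{23}$$

From (18),

$$|\Delta\zeta_{i+1}|\le(1-12\varepsilon)|\Delta\zeta_i|+\varepsilon\eta|\Delta_i|,\qquad |\Delta z_{i+1}|\le(1+O(\sigma))|\Delta_i|.$$

It follows that $|\Delta_i|=O(|\Delta|)$ for $i\le j$, and then that

$$|\Delta\zeta_j|\le\bigl((1-12\varepsilon)^j+O(\eta)\bigr)|\Delta|. \tag{24}$$

Linearizing the second equation of (18) and using (23), we get

$$\Delta z_{i+1}=\bigl(I+\sigma\,dG(\psi^{i\sigma}\pi z)\bigr)\Delta z_i+\sigma\,O(r+\eta+\sigma+|\Delta|)\,|\Delta|.$$

This is a perturbed Euler scheme for the variational equation of the flow. A second use of Gronwall's inequality gives

$$|\Delta z_j-d\psi^L(\pi z)\Delta z|=O(r+\eta+\sigma+|\Delta|)\,|\Delta|. \tag{25}$$

Choose $r$ small compared with $\beta$, and $\eta$ small compared with $r$. This fixes the problem and $\tau$. As $\varepsilon\to0$, both $\sigma$ and $(1-12\varepsilon)^j$ tend to zero. Write $\mathcal C(P)=\mathcal C(\pi z)$. By (22)–(25), for all small $\varepsilon$ and all $P,\hat P\in\mathcal K$,

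$$\hat P-P\in\mathcal C(P),\ \ |\hat P-P|\le r\ \Longrightarrow\ H\hat P-HP\in\mathcal C(HP),\ \ |H\hat P-HP|\ge2|\hat P-P|. \tag{26}$$

**(III) Entropy for almost every point of $\mathcal K$.** Fix such an $\varepsilon$, and let $\omega(P)$ be the accumulation set of $\{H^iP\}$. We claim that $H$ has entropy at least $\log2$ on $\omega(P)$ for almost every $P\in\mathcal K$.

Suppose the entropy is smaller. Then for some $l$, the set $\omega(P)$ is covered by $b<2^l$ open balls of radius $r/4$ in the metric $\max_{0\le i<l}|H^iP_1-H^iP_2|$ on $\mathcal K$. Move their centers slightly, into a fixed countable dense subset of $\mathcal K$, and enlarge the radii to $r/2$. The resulting balls $B_1,\dots,B_b$ contain all but finitely many $H^iP$. Thus $P$ lies in one of countably many Borel sets of the form

$$\mathcal E=\{P\in\mathcal K\mid H^{i_0+il}P\in B_1\cup\dots\cup B_b\ \text{ for all } i\ge0\},\qquad b<2^l.$$

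It remains to show that each $\mathcal E$ is null. Every point of $\mathcal K$ has a relative neighborhood $W$ with two properties: the sets $W,HW,\dots,H^{i_0}W$ have diameter at most $r$, and one fixed line through the origin lies in $\mathcal C(P)$ for all $P\in W$.

Consider any parallel line, and two points of $\mathcal E\cap W$ on it that visit the same balls for $i=0,\dots,I-1$. Their orbits stay within distance $r$ up to time $i_0+Il-1$. By (26), the two points are at most $2r\,2^{-Il}$ apart. There are $b^I$ possible lists of balls, so $\mathcal E\cap W$ meets the line in a set of length at most $2r(b\,2^{-l})^I$. This tends to zero as $I\to\infty$, and Fubini's theorem proves the claim.

**(IV) A fixed set of starting points.** Choose a unit vector $\xi^*$ with $z(\xi^*)\in\mathcal M$. Let $\mathcal O$ consist of the feasible $x>0$ with

$$0<|p|<r',\qquad \bigl|p/|p|-\xi^*\bigr|<r'.$$

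Take $r'$ small and independent of $\varepsilon$. By Theorems 3.4(II) and 4.3(a), for all small $\varepsilon$ every sequence starting in $\mathcal O$ enters $\mathcal K$. It also stays in a ball on which the iteration is bi-Lipschitz, by Lemma 3.2. The starting points whose orbits meet the null set of (III) therefore form a null set.

For every other starting point, $\Omega$ contains a compact set on which the $2j$-th iterate has entropy at least $\log2$. Hence

$$\mathrm{ent}(\Omega)\ge\frac{\log2}{2\lceil L/(\tau\varepsilon^2)\rceil},$$

which proves (21).

Every ergodic probability measure on a countable set is carried by a periodic orbit. By the variational principle [6, Section 4.5], a countable compact invariant set thus has entropy zero. So $\Omega$ is uncountable, and by Lemma 4.1 so is $s(\Omega)$. Finally, the dimension of the problem is $D+1=d+2=9$. ∎

## 5 Technical Lemmas

We first prove the lemmas of Section 3.1. The first proof adapts the potential function argument of [11].

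**Proof of Lemma 3.1.** Let $\Phi=-\sum\log v_i$, which is nonnegative since $e^Tv=n$. The inner product of (4) with $N$ gives $e^Tw=-|w|^2$. Since $v_i^+=v_i(1-tw_i)$,

$$\Phi^+-\Phi=-\sum_i\log(1-tw_i)=t\sum_iw_i^2\Bigl(\int_0^1\frac{t\theta\,d\theta}{1-\theta tw_i}-1\Bigr). \tag{27}$$

Suppose $\lambda=2/3$, so that $t=2/(1+3\chi[w])$. Each integral is at most

$$\frac t{2(1-t\chi[w])}=\frac1{1+\chi[w]}\le1.$$

It is strictly less than one if $\chi[w]>0$ or $w_i<0$. Hence (27) is negative for $w\ne0$.

For $r_1>0$, the set $\{w\mid e^Tw=-|w|^2,\ \chi[w]\ge0,\ |w|\ge r_1\}$ is compact, and (27) is continuous in $(w,\lambda)$. For $\lambda$ near $2/3$, the function $\Phi$ therefore decreases by a fixed amount whenever $|w|\ge r_1$. So every sequence reaches a point with $|w|<r_1$.

Put $y_i=1-1/v_i$. The inner product of (4) with $p$ gives $\sum y_i(1+w_i)=0$. Since $\sum v_iy_i=0$ and $v_i=1/(1-y_i)$,

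$$\frac{|y|^2}{1+|y|}\le\sum v_iy_i^2=-\sum y_i=w^Ty\le|w||y|.$$

Thus $y$, and with it $p$, is as small as we please when $r_1$ is small. ∎

**Proof of Lemmas 3.2 and 3.3.** Since $\sum\alpha_i=0$, equation (4) is equivalent to

$$\sum_i\frac{\alpha_i^T(N-p)-(\alpha_i^Tp)^2}{(1+\alpha_i^Tp)^2}\,\alpha_i=0.$$

So $N$ is analytic near $0$, and comparing terms of equal degree gives

$$N=p+Q_2+N_3+O(|p|^4),\qquad N_3=2B-2Q_3, \tag{28}$$

where $B=\Gamma^{-1}\sum_i(\alpha_i^Tp)(\alpha_i^TQ_2(p))\,\alpha_i$. In particular, $w_i=\alpha_i^Tp+O(|p|^2)$.

Let $2+a$ and $2+b$ be the values of $t$ at $p$ and $p^+$. By (5),

$$a=\frac{6(\varepsilon-\chi[w(p)])}{1-2\varepsilon+3\chi[w(p)]}, \tag{29}$$

and $b$ is the same expression at $p^+$. Near $0$, the function $a$ is Lipschitz and of size $O(\varepsilon+|p|)$. Also $p^++p=-ap-(2+a)(N-p)$. These facts give the first assertion of Lemma 3.2 and the estimates for $f_i$ and $S$ in Lemma 3.3.

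Now treat $a$ and $b$ as independent variables, and expand to total degree three in $(p,a,b)$. With $Q_2$, $B$ and $N_3$ evaluated at $p$ on the right-hand sides,

$$\begin{aligned}p^+&=-(1+a)p-(2+a)Q_2-2N_3+\cdots,\\ Q_2(p^+)&=(1+2a)Q_2+4B+\cdots,\\ N_3(p^+)&=-N_3+\cdots.\end{aligned}$$

Substitute these into $p^{++}=-(1+b)p^+-(2+b)Q_2(p^+)-2N_3(p^+)+\cdots$. The coefficient of $Q_2$ is $(2+a+2b)-(2+4a+b)=b-3a$. The terms cubic in $p$ add up to $4N_3-8B=-8Q_3$. Hence

$$p^{++}=(1+a)(1+b)p+(b-3a)Q_2(p)-8Q_3(p)+\mathcal R(p,a,b). \tag{30}$$

Here $\mathcal R$ is analytic and its monomials have total degree at least four. They have degree at least two in $p$, because the displayed linear term is exact.

By (29), $a=6(\varepsilon-h(p))$ and $b=6(\varepsilon-h(-p))$ up to $O(\varepsilon^2+|p|^2)$. With (30), this gives (8).

For $p=\varepsilon q$ with $q$ bounded, (29) gives $a=6\varepsilon(1-f)$ and $b=6\varepsilon(1-f\circ S)$ up to $O(\varepsilon^2)$ in the Lipschitz norm. Therefore, in that norm,

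$$\begin{aligned}(1+a)(1+b)&=1+12\varepsilon(1-\rho_\varepsilon)+O(\varepsilon^2),\\ b-3a&=\varepsilon\bigl(12(\rho_\varepsilon-1)+24\mu_\varepsilon\bigr)+O(\varepsilon^2),\end{aligned}$$

and $\mathcal R=O(\varepsilon^4)$. Dividing (30) by $\varepsilon$ and factoring out $(1+a)(1+b)$ gives (10). ∎

The next proof rests on a separation of roles. The maps $Q_2$ and $Q_3$ depend on the moments of the $\alpha_i$, whereas $\rho$ and $\mu$ depend only on their convex hull.

**Proof of Lemma 4.1.** The Hessian of $\bar\mu$ vanishes in the radial direction and is bounded on the unit sphere. So for large $R$, the function $\bar h=R|q|+\bar\mu$ is convex and at least $|q|$. It is the support function of a convex body $K$ containing the unit ball.

Let $\nu_0$ be the uniform probability measure on the unit ball. The monomials of degree at most four have a nonsingular Gram matrix in $L^2(\nu_0)$. Hence there is a polynomial $g$ for which $\int(\alpha^Tq)^jg(\alpha)\,d\nu_0(\alpha)$ equals $0,0,0,3T(q),4U(q)$ for $j=0,\dots,4$. For small $\kappa_0>0$, the measure $\nu=(1+\kappa_0g)\nu_0$ is a probability measure. Its moments $\int(\alpha^Tq)^jd\nu$ for $j=1,\dots,4$ are

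$$0,\qquad\gamma_2|q|^2,\qquad3\kappa_0T(q),\qquad\gamma_4|q|^4+4\kappa_0U(q), \tag{31}$$

with $\gamma_2,\gamma_4>0$.

Choose growing finite families of rational points in the unit ball whose empirical measures tend to $\nu$. Add rational points of $K$ that become dense in $K$ but form a vanishing fraction of the family. Subtract the mean, which tends to zero. Finally, add the zero vector and the $2D$ signed coordinate vectors.

The resulting families $\{\alpha_i\}$ span $\mathbb R^D$ and sum to zero. Their moments tend to (31), and their convex hulls tend to $K$. Differentiating the moments with respect to $q$ gives the formulas for $Q_2$ and $Q_3$ in (15), with $\kappa=\kappa_0/\gamma_2$ and $\gamma=\gamma_4/\gamma_2$.

Next we show that $f=\bar h+o(1)$. Uniform convergence follows from $f=h+O(\varepsilon)$ and the convergence of the hulls. At almost every $q$, the gradient of $f$ is that of an active $f_i$. It thus equals $\alpha_i+O(\varepsilon)$ for an index with $\alpha_i^Tq=h(q)+O(\varepsilon)$. Take $\varepsilon$ so small, for each problem, that these errors tend to zero along the sequence. Then any limit $(\alpha,q)$ of such pairs on an annulus satisfies $\alpha\in K$ and $\alpha^Tq=\bar h(q)$. Since $\bar h$ is differentiable at $q$, this forces $\alpha=\nabla\bar h(q)$.

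By compactness, $\nabla f-\nabla\bar h$ tends to zero in the essential supremum norm, which proves $f=\bar h+o(1)$. As $\bar h$ is smooth and $S=-q+O(\varepsilon)$ in the Lipschitz norm, also $f(Sq)=\bar h(-q)+o(1)$. This completes the proof of (15).

For the last assertion, fix a coordinate $p_l$. Let $+$, $-$ and $0$ index the two corresponding signed coordinate vectors and the zero vector. Every $x\in\ker A$ satisfies $x_++x_-=2x_0$. Applying this to $V^2s$ gives

$$(1+p_l)^2s_++(1-p_l)^2s_-=2s_0.$$

By (5), $s_0>0$, so this equation is not an identity in $p_l$. A given $s$ therefore allows at most two values of each coordinate of $p$. ∎

**Proof of Lemma 4.4.** We use two published facts.

- The suspension of a hyperbolic automorphism of the two-torus is an Anosov flow on a compact three-manifold $\mathcal M$, and Anosov vector fields form a $C^1$-open set [6]. For such a flow, $T\mathcal M$ is the continuous invariant sum of the flow direction, an exponentially contracted line, and an exponentially expanded line $E^u$.
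- For a generic pair of a sufficiently smooth vector field $Y$ and a function $y$ on a compact $l$-manifold, the map $(y,Yy,\dots,Y^{2l}y)$ is an embedding into $\mathbb R^{2l+1}$ (Takens [9, Theorem 3]).

Being an embedding is an open condition. So we may choose $Y$ and $y$ of class $C^\infty$, with $Y$ Anosov, such that $(y,Yy,\dots,Y^6y)$ embeds $\mathcal M$ in $\mathbb R^7$. Identify $\mathcal M$ with its image. On it, $Y(z)=(z_2,\dots,z_7,F_0(z))$ with $F_0=Y^7y$.

Choose $k\in\mathbb R^7$ so that the companion matrix $J:z\mapsto(z_2,\dots,z_7,k^Tz)$ has eigenvalues $-1,\dots,-7$. Take the inner product in which an eigenbasis of $J$ is orthonormal, and let $\pi$ be the corresponding nearest-point projection onto $\mathcal M$. Near $\mathcal M$ define

$$F(z)=F_0(\pi z)+k^T(z-\pi z),$$

and extend $F$ smoothly to $\mathbb R^7$. Then $G(z)=Y(\pi z)+J(z-\pi z)$ near $\mathcal M$. Since $z-\pi z$ is orthogonal to $Y(\pi z)$,

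$$\frac d{dt}\,\tfrac12|z-\pi z|^2=\langle z-\pi z,G(z)\rangle\le-|z-\pi z|^2.$$

This proves (a).

By (a), $d\psi^t$ contracts the quotient $\mathbb R^7/T\mathcal M$ exponentially. It is bounded on $T\mathcal M/E^u$ for $t\ge0$. By variation of constants, it is bounded on $\mathbb R^7/E^u$ for $t\ge0$.

With respect to $E^u\oplus(E^u)^\perp$, the map $d\psi^1$ is block upper triangular. Let $b(z)$ be its off-diagonal block, and let $a_i(z)$ and $c_i(z)$ be the diagonal blocks of $d\psi^i(z)$. The series

$$-\sum_{i\ge0}a_{i+1}(z)^{-1}\,b(\psi^iz)\,c_i(z)$$

converges uniformly, because $a_i$ grows exponentially and $c_i$ is bounded. Its graph over $(E^u)^\perp$ is a continuous invariant complement $E'(z)$ of $E^u(z)$, on which $d\psi^t$ is bounded. This proves (b). ∎

## 6 Concluding Remarks

The bound of two accumulation points in [10, Theorem 3.9] is attained near $\lambda=2/3$ on every problem of dimension two. In dimension three the number can be unbounded as $\lambda\downarrow2/3$. In dimension nine it can be uncountable throughout an interval $(2/3,\lambda_0)$, with entropy of the largest possible order. The primal iterates in these examples still converge to the optimal solution. Indeed, the objective value is multiplied at each step by $1/(1+t)$, which is eventually $1/3+O(\varepsilon)$.

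Our problems come from a limiting argument, and we have not estimated the number of variables $n$ or the length of the interval $(2/3,\lambda_0)$. Small explicit examples would be welcome. We also do not know the least dimension for which Theorem 4.5 holds, or whether $\mathcal O$ can be the whole interior of the feasible cone.

Finally, the upper bound of Theorem 3.5 is proved only for homogeneous problems. In general the iteration for the direction of approach has an extra term, quadratic in the objective gap [10, Theorem 3.4]. It remains to extend the analysis of Section 3 to that setting.
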